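# The Limits of Black-Box Supervised Cascades for Inverse Reinforcement Learning of State Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CSI algorithm of Klein, Piot, Geist and Pietquin performs Inverse Reinforcement Learning (IRL) with one classification and one regression. We determine how far such a reduction can go when the reward must depend on the state alone. We study $K$ stages of black-box regression, with worst-case error $\epsilon_R$, on transitions leaving the expert's stationary distribution. No reward features are given, and no regression may tabulate the transition kernel. A reward is judged by the expert's suboptimality divided by its lead over the random policy.

Let $\gamma\ge3/4$, and let the expert be optimal for a state reward whose value functions lie in $[-1,1]$, with lead at least $\Delta\in(0,1/32]$. For $K\ge3$, a concentration bound $C\ge3|A|$ and $0<\epsilon_R\le C^{-2}$, the best achievable ratio, capped at 1, is
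$$\min\Big\{1,\ \frac{1}{(1-\gamma)\Delta}\Big(\frac1K+C\epsilon_R\Big)\Big\}$$
up to factors depending only on $|A|$. The term $1/K$ is needed even with a perfect classifier, on problems where one regression suffices for planning. Without any concentration assumption, the best ratio over all depths is $\epsilon_R^{\theta+o(1)}$ as $\epsilon_R\to0$, where $\theta=\ln(1/\gamma)/\ln(|A|/\gamma)$.

## 1 Introduction

IRL looks for a non-trivial reward that makes an observed expert optimal, or nearly so, in a Markov Decision Process (MDP). Klein et al. [12] obtain one from two supervised steps. A classifier provides a score function, and a regressor turns this score into a reward through the Bellman equation. Their analysis treats both learners as black boxes and bounds the expert's suboptimality by
$$\frac{1}{1-\gamma}\big(\epsilon_C\Delta q+\epsilon_R(1+C_*)\big).$$
Here $\epsilon_C$ and $\epsilon_R$ are the two learning errors, $\Delta q$ is the range of the score and $C_*$ is a concentration coefficient.

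The reward of CSI depends on the action. With this freedom, a perfect classifier already solves the problem: one may pay 1 for the expert's action and 0 for the others, an idea used in [2, 23]. Such a reward merely restates the policy. A *state reward* has to explain actions by their consequences. This is the setting of Ng and Russell [19] and the one advocated for transfer in [4]. The mountain car reward in [12] is also of this kind.

We therefore ask whether a short cascade can produce a state reward, and whether the concentration coefficient can be removed. In the black-box model of Sec. 2, and for the parameter ranges given in the abstract, the answers are as follows.

- A ratio $\epsilon$ requires a number of successive regressions proportional to $1/\epsilon$, however small the positive regression error is (Th. 3). Recent cascades for action-dependent rewards have an iteration error that decays geometrically [15]. No such rate is possible here.
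- No fixed depth removes the term $C\epsilon_R$ (Th. 4a).
- If nothing is assumed about concentration, a guarantee survives, and its exact exponent in $\epsilon_R$ is $\theta$ (Th. 2 and 4b).

The cascade that matches these lower bounds is described in Sec. 3. All proofs are in Sec. 4, and earlier work is discussed in Sec. 5.

## 2 Background and Notation

The state space $S$ is finite, and the actions are $A=\{0,\dots,n-1\}$ with $n\ge2$. **Throughout, $\gamma\in[3/4,1)$**, and $H=1/(1-\gamma)$. We write $P_a$ and $P_\pi$ for the transition matrices of an action and of a policy, and $u$ for the uniformly random policy. The expert $\pi_E$ is deterministic and has a unique stationary distribution $\rho$. We write $t^+=\max(t,0)$.

**Criterion.** For $R\in\mathbb R^S$, let $V_R^\pi$ be the discounted value function, $J_R(\pi)=\rho^TV_R^\pi$ and $J_R^*=\max_\pi J_R(\pi)$. History-dependent policies do not exceed this maximum. By stationarity, $J_R(\pi_E)=H\rho^TR$. The expert's *loss* and *lead* are
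$$\mathcal L(R)=J_R^*-J_R(\pi_E),\qquad \mathcal M(R)=J_R(\pi_E)-J_R(u).$$
The loss is the quantity bounded in [12]. We call $R$ an *$\epsilon$-solution* if
$$\mathcal L(R)<\epsilon\,\mathcal M(R).$$
This condition excludes trivial rewards and is unaffected by positive scaling.

**Instances.** We use the general concentration coefficient
$$(1-\gamma)\sum_{t\ge0}\gamma^tc(t),$$
where $c(t)\in[1,\infty]$ is the least number such that $\rho^TP_{\pi_1}\cdots P_{\pi_t}\le c(t)\rho^T$ for all policies $\pi_1,\dots,\pi_t$. It bounds the $C_*$ of [12] from above.

For $\Delta>0$, the class $\mathcal I(\Delta,C)$ contains the MDPs and experts, with any number of states, for which this coefficient is at most $C$ and some unknown $R_E\in\mathbb R^S$ satisfies:

- $\pi_E$ is optimal for $R_E$;
- $\|V_{R_E}^\pi\|_\infty\le1$ for every policy $\pi$;
- $\mathcal M(R_E)\ge\Delta$.

The value $C=\infty$ is allowed.

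**Regression.** The data law $D$ draws $\omega=(s,a,s',b)$, where $s\sim\rho$, the action $a$ is uniform, $s'\sim P(\cdot|s,a)$ and $b$ is an independent fair bit. As in the regression error of [12], all actions are covered at the expert's states.

A *step* specifies two functions of $\omega$: a target $Y\in[-1,1]$ and an input $X$ taking at most $n|S|^{3/2}$ values. Thus $(s,a)$ and $(a,s')$ are allowed as inputs, while $(s,s')$ is not allowed for large $S$. An *admissible answer* is any function $\hat g$ with values in $[-1,1]$ such that
$$\mathbf E_D\big|\hat g(X)-\mathbf E_D[Y|X]\big|\le\epsilon_R .$$
Larger targets are handled by rescaling, which scales the error accordingly.

**Cascades.** A *cascade of depth $K$* knows $S$, $A$ and the parameters. It is also given $\pi_E$ and $\rho$ exactly, so classification is free and perfect. It learns about $P$ through $K$ successive stages, each consisting of at most $\exp(\sqrt{|S|})$ parallel steps. It may randomize and compute without limit between stages, and it outputs a reward in $\mathbb R^S$. The depth does not depend on $|S|$. Apart from its action-dependent output, CSI has this form with $K=1$.

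A cascade *attains* $\epsilon$ on a class if, for every instance and every way of answering admissibly, it outputs an $\epsilon$-solution with probability greater than $2/3$.

## 3 A Cascading Algorithm for State Rewards

Like CSI, we recover the reward by inverting a Bellman equation. We use two functions $x=(V,U)\in[-1,1]^S\times[-1,1]^S$, which will bound the optimal value and the value of $u$ from above. With an extra symbol $\bot$, define
$$(Bx)(s,a)=\gamma P_aV(s)-V(s),\qquad (Bx)(s,\bot)=\gamma P_uU(s)-U(s),$$
$$R_x(s)=-\max_{j\in A\cup\{\bot\}}(Bx)(s,j).$$
Fix $\epsilon\in(0,1]$. Let $p$ assign to each state a probability vector on $A\cup\{\bot\}$, and set
$$\Lambda(x,p)=\frac{1-\gamma}{1+\epsilon}\,\rho^T(V+\epsilon U)+\sum_{s,j}\rho(s)\,p(s,j)\,(Bx)(s,j).$$
The algorithm minimizes $G(x)=\max_p\Lambda(x,p)$ using two kinds of stages.

A *forward stage* regresses $V(s')$ on $(s,a)$ and $U(s')$ on $s$. It yields an estimate $\widehat{Bx}$ with
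$$\sum_{s,j}\rho(s)\,|\widehat{Bx}-Bx|(s,j)\le(n+1)\epsilon_R\|x\|_\infty. \tag{1}$$

A *pooled stage* uses the input $X=s$ if $b=0$ and $X=s'$ if $b=1$. The law of $X$ is $\mu^T=(\rho^T+\rho^TP_u)/2$. The two targets are
$$(Y_V,Y_U)=\begin{cases}2\Big(\frac{1-\gamma}{1+\epsilon}-1+p(s,\bot),\ \ \frac{\epsilon(1-\gamma)}{1+\epsilon}-p(s,\bot)\Big)&\text{if }b=0,\\[1mm] 2\gamma\big(n\,p(s,a),\ \ p(s,\bot)\big)&\text{if }b=1.\end{cases}$$
They satisfy $\Lambda(x,p)=\mathbf E[Y_VV(X)+Y_UU(X)]$. Their regression functions therefore form the gradient $g(p)$ of $\Lambda(\cdot,p)$ in $L_2(\mu)$. Since $|Y_V|\le2n$ and $|Y_U|\le2$, the answers satisfy
$$\|\hat g(p)-g(p)\|_{1,\mu}\le2(n+1)\epsilon_R, \tag{2}$$
where the errors of the two components are added.

**Algorithm 1.** Cascade for state rewards

1. **Set** $\tau=1/(2\sqrt n)$ and $x_0=0$, and choose any $p_0$.
2. **For** $t=0,\dots,T-1$:
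   - run a pooled stage, and obtain $x_{t+1}$ by clipping $x_t-\tau\hat g(p_t)$ to $[-1,1]$;
   - run a forward stage on $x'=2x_{t+1}-x_t$, and obtain $p_{t+1}$ by Euclidean projection of $p_t+\tau\widehat{Bx'}$ onto the simplex, state by state.
3. **Run** a forward stage on $\bar x=\frac1T\sum_{t=1}^Tx_t$.
4. **Output** $\hat R(s)=-\max_j\widehat{B\bar x}(s,j)$.

The loop is the primal-dual iteration of Chambolle and Pock [1], with regressions in place of matrix products. The depth is $2T+1$. The algorithm does not use its knowledge of $\pi_E$ or $\rho$.

## 4 Analysis

Our bounds involve three sources of difficulty:

- the depth $K$;
- the regression error $\epsilon_R$, amplified by $C$;
- when $C=\infty$, the exponent $\theta=\ln(1/\gamma)/\ln(n/\gamma)$.

We first prove what cascades achieve. We then construct two families of MDPs on which they cannot do better.

### 4.1 Upper Bounds

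Write
$$\Psi(R)=\mathcal L(R)-\epsilon\mathcal M(R)=J_R^*+\epsilon J_R(u)-(1+\epsilon)J_R(\pi_E),$$
so that $R$ is an $\epsilon$-solution exactly when $\Psi(R)<0$. Let $\bar R=R_{\bar x}$ and $\delta=|\hat R-\bar R|$. The range of the answers and Eq. (1) give
$$\delta\le2,\qquad\rho^T\delta\le(n+1)\epsilon_R. \tag{3}$$

**Lemma 1.** *On $\mathcal I(\Delta,\infty)$, for $\epsilon\in(0,1]$ and any admissible answers,*
$$\Psi(\bar R)\le-\epsilon\Delta+2H\big(8\sqrt n/T+7(n+1)\epsilon_R\big).$$

*Proof.* By definition, $R_x+\gamma P_aV\le V$ for all $a$, and $R_x+\gamma P_uU\le U$. Monotonicity of the Bellman operators gives $V^*_{R_x}\le V$ and $V^u_{R_x}\le U$. Hence
$$\Psi(R_x)\le H(1+\epsilon)G(x).$$
For $x^E=(V^{\pi_E}_{R_E},V^u_{R_E})$ we have $R_{x^E}=R_E$ and $H(1+\epsilon)G(x^E)=-\epsilon\mathcal M(R_E)\le-\epsilon\Delta$. It remains to bound $G(\bar x)-G(x^E)$.

Weight inner products by $\mu$ for the variable $x$ and by $\rho$ for the variable $p$. By Jensen's inequality,
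$$\|Bx\|^2\le2\sum_a\rho^T(P_aV^2+V^2)+2\rho^T(P_uU^2+U^2)\le4n\|x\|^2.$$
For $\zeta=(x,p)$ and $\zeta'=(x',p')$, define the symmetric form
$$[\zeta,\zeta']=\tau^{-1}\big(\langle x,x'\rangle+\langle p,p'\rangle\big)-\langle p,Bx'\rangle-\langle p',Bx\rangle,$$
and let $N(\zeta)=[\zeta,\zeta]/2$. The bound on $B$ implies $0\le N(\zeta)\le\tau^{-1}(\|x\|^2+\|p\|^2)$.

For any feasible $\zeta=(x,p)$, the two projections give
$$\tau\langle\hat g(p_t),x_{t+1}-x\rangle\le\langle x_t-x_{t+1},x_{t+1}-x\rangle,$$
$$\tau\langle p-p_{t+1},\widehat{Bx'}\rangle\le\langle p_t-p_{t+1},p_{t+1}-p\rangle,$$
where now $x'=2x_{t+1}-x_t$. By Eqs. (2) and (1), removing the hats changes the two inner products on the left by at most $4(n+1)\epsilon_R$ and $3(n+1)\epsilon_R$. Therefore
$$\begin{aligned}\Lambda(x_{t+1},p)-\Lambda(x,p_{t+1})
&=\langle g(p_t),x_{t+1}-x\rangle-\langle p_t-p_{t+1},B(x_{t+1}-x)\rangle\\
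&\quad+\langle p-p_{t+1},Bx'\rangle-\langle p_{t+1}-p,B(x_t-x_{t+1})\rangle\\
&\le[\zeta_t-\zeta_{t+1},\zeta_{t+1}-\zeta]+7(n+1)\epsilon_R\\
&\le N(\zeta_t-\zeta)-N(\zeta_{t+1}-\zeta)+7(n+1)\epsilon_R,\end{aligned}$$
with $\zeta_t=(x_t,p_t)$. Moreover $N(\zeta_0-\zeta)\le4/\tau=8\sqrt n$. Averaging over $t$, taking $x=x^E$ and maximizing over $p$ gives
$$G(\bar x)-G(x^E)\le8\sqrt n/T+7(n+1)\epsilon_R.\qquad\square$$

**Theorem 1.** *Let $K\ge3$ and*
$$\frac{1}{(1-\gamma)\Delta}\Big(\frac{64\sqrt n}{K}+27nC\epsilon_R\Big)<\epsilon\le1.$$
*Then Alg. 1 with $T=\lfloor(K-1)/2\rfloor$ has depth at most $K$ and always outputs an $\epsilon$-solution on $\mathcal I(\Delta,C)$.*

*Proof.* For every stationary policy, $|J_{\hat R}(\pi)-J_{\bar R}(\pi)|\le HC\rho^T\delta$. For $\pi_E$ the bound is $H\rho^T\delta$. Lemma 1 and Eq. (3) then give
$$\Psi(\hat R)\le-\epsilon\Delta+H\big(16\sqrt n/T+2(n+1)(C+8)\epsilon_R\big).$$
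This is negative, because $T\ge K/4$, $n\ge2$ and $C\ge1$. $\square$

When $C$ is infinite, a policy may concentrate on the states where the regressor is wrong. But the learner chooses the reward, so it can penalize states that are much easier to reach than the expert's visits suggest.

**Theorem 2.** *Fix $\gamma$, $n$ and $\Delta$. For all sufficiently small $\epsilon_R>0$, a deterministic cascade of depth $O(\epsilon_R^{-\theta})$ attains $O(\epsilon_R^\theta\ln^2(1/\epsilon_R))$ on $\mathcal I(\Delta,\infty)$.*

*Proof.* Let $k=\lfloor\ln(1/\epsilon_R)/\ln(n/\gamma)\rfloor$ and $\beta=\gamma^{-k}$, so that
$$n^k\epsilon_R\le\gamma^k,\qquad\epsilon_R^\theta\le\gamma^k\le\epsilon_R^\theta/\gamma.$$
Run Alg. 1 with $T=\lceil\beta\rceil$.

We now construct the set to be penalized. All regressions below use the pooled input and nonnegative targets, so we may clip their answers to $[0,1]$. Products of vectors are pointwise. The target $1-b$ gives an answer $\hat g$ with
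$$\|2\mu\hat g-\rho\|_1\le2\epsilon_R.$$
Start from $W_0=1$. Given $W_t\in[0,\beta]^S$ with $t<k$, let $\nu_t^T=(W_t\rho)^TP_u$. The target $bW_t(s)/\beta$ gives an answer $\hat g_t$ with
$$\|2\mu\hat g_t-\nu_t/\beta\|_1\le2\epsilon_R.$$
Put $F_{t+1}=\{\hat g_t\ge\hat g\}$. Let $W_{t+1}$ equal $0$ on $F_{t+1}$ and $\beta\hat g_t/\hat g$ elsewhere. Outside $F_{t+1}$,
$$W_{t+1}\rho-\nu_t=W_{t+1}(\rho-2\mu\hat g)+(2\beta\mu\hat g_t-\nu_t),$$
and this has $L_1$ norm at most $4\beta\epsilon_R$.

Let $\chi_t(s)$ be the probability, under $u$ started from $\rho$, that $s_t=s$ and $s_j\notin F_j$ for $1\le j\le t$. By induction,
$$\|\chi_t-W_t\rho\|_1\le4t\beta\epsilon_R. \tag{4}$$
The definition of $F_{t+1}$ then gives
$$\rho(F_{t+1})\le\|\nu_t\|_1/\beta+4\epsilon_R\le\gamma^k+4k\epsilon_R.$$
So $F=F_1\cup\dots\cup F_k$ has $\rho(F)\le5k^2\gamma^k$. The cascade outputs $\tilde R=\hat R-2H\mathbf 1_F$.

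Take any policy $\pi$, and let $t^*$ be the time of its first visit to $F$. The penalty paid at $t^*$ covers all errors from that time on, since $\delta\le2$. Moreover, a history with $t$ actions is at most $n^t$ times as likely under $\pi$ as under $u$. Hence
$$J_{\tilde R}(\pi)-J_{\bar R}(\pi)\le\sum_{t\ge0}\gamma^t\,\mathbf E_\pi[\delta(s_t)\mathbf 1_{t<t^*}]\le\sum_{t=0}^k(\gamma n)^t\chi_t^T\delta+2H\gamma^k.$$
By Eqs. (3) and (4), $\chi_t^T\delta\le(n+1+8k)\beta\epsilon_R$. Also $(\gamma n)^t\beta\epsilon_R\le n^k\epsilon_R\le\gamma^k$. The right-hand side is thus $O(k^2\gamma^k)$.

For the expert,
$$J_{\bar R}(\pi_E)-J_{\tilde R}(\pi_E)\le H\rho^T\delta+2H^2\rho(F)=O(k^2\gamma^k).$$
With Lemma 1, we get $\Psi(\tilde R)\le-\epsilon\Delta+O(k^2\gamma^k)$, uniformly in $\epsilon\le1$. It suffices to take for $\epsilon$ a large enough multiple of $k^2\gamma^k$. $\square$

### 4.2 MDPs with Hidden Labels

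Both lower bounds use the following construction. A *design* has finitely many *sites* and a finite abelian group $Z$ of *labels*. From a site $v$ and an action $a$, it draws a next site $v'\ne v$, independently of the current label. It then draws the next label by applying a stochastic matrix $\kappa_{v,a,v'}$ to the current label.

For an integer $m$, the design defines an MDP with states $(v,i,l)$, where $1\le i\le m$ and $l\in Z$. Each *cell* $(v,i)$ has a *key* $\xi(v,i)\in Z$, and the label of the state $(v,i,l)$ is $l+\xi(v,i)$. After drawing the next site and label, the MDP moves to one of the $m$ corresponding states, uniformly. The keys are independent and uniform. We call a label *fresh* when it is drawn uniformly.

**Common features.** In both designs, labels include a sign $z\in\{\pm1\}$. The expert always plays action 0, which either keeps the label or draws a fresh one. Its chain is irreducible, and $\rho$ is uniform within each site. Thus $\pi_E$ and $\rho$ reveal nothing about the keys.

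There are *outcome sites* $o_0,o_1,\dots$, whose labels have no influence on the future. There is also a site $d_0$, which leads to $o_0$. From $d_0$, action 0 gives a fresh label. Any other action gives a label that is fresh except that its sign has mean $-\phi$, where
$$\phi=32\Delta/H,\qquad\Delta\le1/32.$$
Starting from $\rho$, the mass of $d_0$ remains $\rho(d_0)\in[1/6,1/3]$ under every policy.

The true reward $R_E$ is $z/2$ on outcome sites and 0 elsewhere. In both designs, $P_aR_E$ equals $-\phi/2$ on $d_0$ when $a\ne0$, and vanishes in all other cases. It follows that
$$R_E-H\phi/2\le V^\pi_{R_E}\le R_E=V_{R_E}^{\pi_E},\qquad\mathcal M(R_E)=\gamma H(1-1/n)\rho(d_0)\phi/2\ge\Delta.$$
As $H\phi\le1$, the three conditions on $R_E$ hold.

For an arbitrary reward $R$, let $c_i$ be the average of $zR$ over the states of $o_i$. Entering $o_i$ with a sign of mean $\alpha$, rather than with a fresh label, changes the expected reward by $\alpha c_i$.

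**What a regression can miss.** For a step $(X,Y)$ and a signed measure $\nu$, put
$$\|\nu\|_{X,Y}=\sum_{\psi\in(1,Y)}\ \sum_x\Big|\sum_{\omega:X(\omega)=x}\nu(\omega)\psi(\omega)\Big|.$$
This seminorm is at most $2\|\nu\|_1$. Let $D$ and $D'$ have regression functions $g$ and $g'$, set to 0 on null inputs. Then
$$\mathbf E_D|g(X)-g'(X)|\le\|D-D'\|_{X,Y}. \tag{5}$$
Indeed, at each value of $X$ we have $D(g-g')=(Dg-D'g')+g'(D'-D)$, and $|g'|\le1$.

To *blur* an edge $(v,v')$ is to make its next label fresh for every action, while still drawing $s$ from $\rho$.

**Lemma 2.** *Fix a design and $\alpha>0$. Obtain $D'$ from its data law $D$ by blurring some edges whose matrices are all doubly stochastic. For every step chosen independently of the keys at the ends of these edges,*
$$\Pr\big(\|D-D'\|_{X,Y}>\alpha\big)\le e^{-\Omega(m)}$$
*as $m\to\infty$, uniformly over the step.*

*Proof.* Fix the step and let $\nu=D-D'$. This measure vanishes off the blurred edges. On them, $\nu(\omega)$ is a fixed multiple of $\kappa-1/|Z|$, evaluated at the labels of $s$ and $s'$. By double stochasticity, averaging over either of the two keys gives zero.

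Therefore $\mathbf E[\nu(\omega)\nu(\omega')]=0$ unless $\omega$ and $\omega'$ join the same unordered pair of cells. Each $\omega$ has at most $4n|Z|^2$ such partners. For any fixed set $E$ and function $|\psi|\le1$, this gives
$$\mathbf E\Big(\sum_{\omega\in E}\nu(\omega)\psi(\omega)\Big)^2\le4n|Z|^2\sum_{\omega\in E}\mathbf E\,\nu(\omega)^2.$$
We also have $|\nu(\omega)|\le1/(2n|Z|m^2)$ and $\|\nu\|_1\le2$, so $\sum_\omega\nu(\omega)^2\le1/(n|Z|m^2)$. Cauchy–Schwarz over the values of $X$ yields
$$\mathbf E\|\nu\|_{X,Y}\le\frac{4\sqrt{n|S|^{3/2}|Z|}}{m}=O(m^{-1/4}).$$

Under $D$ or $D'$, the transitions that enter or leave a given cell have mass at most $2/m$. Changing one key thus changes $\nu$ by at most $8/m$ in $L_1$, and $\|\nu\|_{X,Y}$ by at most $16/m$.

McDiarmid's inequality [16] states that a function of $M$ independent variables, each affecting it by at most $c$, exceeds its mean by $t$ with probability at most $\exp(-2t^2/(Mc^2))$. Here $M=O(m)$ and $c=16/m$, which proves the claim. $\square$

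We will run the cascade with the exact regression functions of blurred laws as answers, and call this the *blurred run*. It has at most $Ke^{O(\sqrt m)}$ steps, so Lemma 2 survives a union bound over them.

For a lower bound it is then enough to establish two facts:

1. All answers of the blurred run are admissible with probability $1-o(1)$.
2. Its output fails to be an $\epsilon$-solution with probability at least $3/8$.

To see this, consider the regressor that gives the blurred answer when it is admissible and the exact answer otherwise. For large $m$, the cascade fails against it with probability at least $1/3$. By averaging, the same holds for some fixed choice of keys.

### 4.3 A Lower Bound on the Depth

**Theorem 3.** *Let $\Delta\le1/32$, $K\ge1$ and $\epsilon_R>0$. No cascade of depth $K$ attains*
$$\epsilon\le\frac{1}{128(1-\gamma)\Delta K}$$
*on $\mathcal I(\Delta,2)$.*

*Proof.* The sites are $d_0,\dots,d_K$ and $o_0,\dots,o_K$, and a label is just a sign. Besides the rule at $d_0$, the transitions are the following.

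- An outcome site leads to $d_0$ with probability $1/2$ and to each other $d_i$ with probability $1/(2K)$. The label is fresh.
- For $i\ge1$, the site $d_i$ leads to $o_{i-1}$ or $o_i$ with equal probability. Action 0 gives a fresh label. Any other action turns the sign $z$ into $z$ at $o_{i-1}$ and into $-z$ at $o_i$.

Site masses do not depend on the policy, so $c(t)\le2$. The site $d_0$ has mass $1/4$, each other $d_i$ has mass $1/(4K)$, and labels at all these sites are always uniform.

Let $R$ be any reward. At $d_i$ with $i\ge1$, a nonzero action changes the next expected reward by $z(c_{i-1}-c_i)/2$. This averages to zero under $u$, while another policy can deviate only when it is positive. Hence
$$\mathcal M(R)=\gamma H\Big(1-\frac1n\Big)\frac{\phi c_0}{4},\qquad\mathcal L(R)\ge\frac{\gamma H}{16K}\sum_{i=1}^K|c_{i-1}-c_i|.$$
If $c_K\le0$, the sum is at least $c_0^+$. Then $\mathcal M(R)\le4K\phi\,\mathcal L(R)$, and $R$ is not an $\epsilon$-solution for the stated $\epsilon$.

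It remains to hide the keys of $o_K$. Give the sites $o_0,d_1,o_1,\dots,d_K,o_K$ the positions $0,1,\dots,2K$. At stage $t$, blur every edge from a $d$-site to an $o$-site whose two ends have positions at least $t$. The matrices on these edges are doubly stochastic.

The resulting law depends only on keys at positions at most $t$. By induction, the steps of stage $t$ depend only on the cascade's own randomness and on keys at positions below $t$. Lemma 2 and Eq. (5) therefore show that all answers are admissible with probability $1-o(1)$.

The output of the blurred run is independent of the keys of $o_K$, whose position is $2K$. Flipping all of these keys changes the sign of $c_K$. So $c_K\le0$ with probability at least $1/2$. $\square$

Planning is easy in these MDPs. For a stationary policy,
$$J_R(\pi)-J_R(\pi_E)=\gamma H\rho^T(P_\pi-P_0)R.$$
Acting greedily after a single regression of $R(s')$ on $(s,a)$ thus loses at most $Hn\epsilon_R\|R\|_\infty$. The direct problem has depth one, while the depth of the inverse problem grows like $1/\epsilon$.

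### 4.4 A Lower Bound on Error Propagation

The penalty of Th. 2 is effective against concentration that regressions can detect. The next design conceals most of its concentration in the hidden labels.

**Theorem 4.** *Let $\Delta\le1/32$, and let the depth $K$ be arbitrary.*

*(a) If $3n\le C<\infty$ and $0<\epsilon_R\le C^{-2}$, no cascade attains*
$$\epsilon\le\min\Big\{\frac16,\ \frac{C\epsilon_R}{2^{14}\,n(1-\gamma)\Delta}\Big\}$$
*on $\mathcal I(\Delta,C)$.*

*(b) There is $c=c(\gamma,n)>0$ such that, for $0<\epsilon_R\le1/2$, no cascade attains $\epsilon\le c\,\epsilon_R^\theta/\ln(1/\epsilon_R)$ on $\mathcal I(\Delta,\infty)$.*

*Proof.* We use parameters $k\ge1$, $\lambda\in(0,1]$ and $\eta\in[\gamma^k/2,1/2]$. With $w=1/(3(k+1))$, they will satisfy
$$4w\eta\lambda n^{-k}\le\epsilon_R. \tag{6}$$

*The design.* The sites are $o_0,o_1,d_0,f_1,\dots,f_k,e_+,e_-,r_0,r_1$. A label consists of a sign $z$ and of digits $y\in(\mathbb Z/n\mathbb Z)^k$. Besides the rule at $d_0$, the transitions are the following.

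- An outcome site leads to $f_1$ with probability $1/(k+1)$, and to $d_0$ otherwise. The label is fresh.
- At $f_j$, action $a$ adds $a$ to the digit $y_j$ and keeps the rest of the label. The next site is $f_{j+1}$ if $j<k$. From $f_k$, it is $e_+$ or $e_-$ with equal probability.
- At $e_\pm$ the label is kept. Action 0 leads to $r_1$ with probability $\eta$, and to $r_0$ otherwise. A nonzero action leads from $e_+$ to $r_1$, and from $e_-$ to $r_0$.
- The sites $r_0$ and $r_1$ lead to $o_0$ or $o_1$ with equal probability, with a fresh label. There is one exception. At $r_1$, if $y=0$ and the action is nonzero, the new sign has mean $\lambda z$ at $o_0$ and $-\lambda z$ at $o_1$.

Under $\rho$, the outcome sites have total mass $1/3$ and $d_0$ has mass $kw$. Each $f_j$, the pair $\{e_+,e_-\}$ and the pair $\{r_0,r_1\}$ have mass $w$. No policy can change the site masses, except for the split between $r_0$ and $r_1$.

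*The blurred run.* Let $D''$ be the data law with $\lambda=0$. The exceptional states have mass $w\eta n^{-k}$, so Eq. (6) gives $\|D-D''\|_1\le\epsilon_R/4$. Obtain $D'$ from $D''$ by blurring all edges that leave the $f$-sites and $e$-sites. Their matrices are permutation matrices.

Answer every step according to $D'$. This law depends only on the keys of $o_0$, so the entire run is independent of all other keys. By Lemma 2, with probability $1-o(1)$ every step satisfies
$$\|D-D'\|_{X,Y}\le2\|D-D''\|_1+\|D''-D'\|_{X,Y}\le\epsilon_R.$$
By Eq. (5), the answers are then admissible.

*The lead of the output.* Let $R$ be the output, and let $h$ be its average on $r_0$ minus its average on $r_1$. Under $u$, labels remain uniform on the $f$-, $e$- and $r$-sites, so the exceptional transitions have no net effect. Hence
$$\mathcal M(R)=\gamma H\Big(1-\frac1n\Big)\Big(kw\phi c_0+w\big(\tfrac12-\eta\big)h\Big)\le H\Big(\frac{\phi c_0^+}{3}+\frac{wh^+}{2}\Big). \tag{7}$$

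*The loss of the output.* Deviating only at $e_-$ shows that
$$\mathcal L(R)\ge\Gamma_0:=\gamma Hw\eta h^+/2.$$
For each digit string $y$, consider the following history-dependent policy $\pi_y$. On every passage that begins at $f_1$, it turns the digits into $y$ and plays a nonzero action at $e_+$. In all other situations it plays 0. Let $I(y)=J_R(\pi_y)-J_R(\pi_E)$.

If $y$ is drawn uniformly, the label at each time is uniform given the site. A passage that begins at time $t$ reaches an $r$-site at time $t+k+1$. The average of $I$ is therefore
$$-\gamma^{k+1}Hw(1-\eta)h/2\ \ge\ -2\Gamma_0,$$
where we used $\eta\ge\gamma^k/2$.

Put $\Gamma=\max(\Gamma_0,\max_yI(y))$, so that $\Gamma\le\mathcal L(R)$. The nonnegative numbers $\Gamma-I(y)$ have average at most $3\Gamma$. By Markov's inequality, $I(y)\ge-11\Gamma$ for at least three quarters of the strings.

Now condition on $R$. Adding one common string to the digits of all keys in the $f$-, $e$- and $r$-sites preserves their law. It translates the function $I$ and leaves $\Gamma$ unchanged. Thus $I(0)\ge-11\Gamma$ with probability at least $3/4$. Flipping the signs of the keys of $o_1$ reverses $c_1$ and changes neither $I$ nor $\Gamma$. So, with probability at least $3/8$,
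$$I(0)\ge-11\,\mathcal L(R)\quad\text{and}\quad c_1\le0. \tag{8}$$

Modify $\pi_0$ so that, on its steered passages, it also plays a nonzero action at $r_1$ whenever $z(c_0-c_1)>0$. Such a passage reaches $r_1$ with probability at least $1/2$, and its sign is uniform. This gives
$$\mathcal L(R)\ge I(0)+\gamma^{k+2}Hw\lambda|c_0-c_1|/8.$$
On the event (8), it follows that $Hc_0^+\le96\,\mathcal L(R)/(\gamma^{k+2}w\lambda)$. Combining this with Eq. (7) and $\Gamma_0\le\mathcal L(R)$, we obtain
$$\mathcal M(R)\le\Big(\frac{32\phi}{\gamma^{k+2}w\lambda}+\frac1{\gamma\eta}\Big)\mathcal L(R). \tag{9}$$

*Parameters for (a).* Let $k$ be the largest integer with $3(\gamma n)^k\le C$. It is at least 1. Take $\eta=1/2$ and $\lambda=n^k\epsilon_R/(2w)$, so that Eq. (6) holds. Since $\gamma^2n\ge9/8$ and $(k+1)(8/9)^k\le4$,
$$\lambda=\tfrac32(k+1)(\gamma^2n)^{-k}(\gamma n)^{2k}\epsilon_R\le\tfrac23C^2\epsilon_R\le1.$$

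Next we check the concentration coefficient. Relative to $\rho$, the state density is always 1 at $d_0$ and $f_1$, and at most 2 at the outcome sites. Each move out of an $f$-site multiplies the density bound by at most $n$, and the move to an $r$-site by at most 2. So $c(t)\le2n^{\min(t,k)}$, and the coefficient is at most
$$2\Big(\frac{1-\gamma}{\gamma n-1}+1\Big)(\gamma n)^k\le3(\gamma n)^k\le C.$$
Finally, $(\gamma n)^k>C/(3\gamma n)$. The factor in Eq. (9) is thus at most $2^{13}n\Delta/(HC\epsilon_R)+8/3$. For the stated $\epsilon$, this gives $\epsilon\mathcal M(R)\le\mathcal L(R)$.

*Parameters for (b).* Take $k=\lceil\ln(1/\epsilon_R)/\ln(n/\gamma)\rceil$, $\lambda=1$ and $\eta=\gamma^k/2$. Eq. (6) holds because $(\gamma/n)^k\le\epsilon_R$. The factor in Eq. (9) is $O(k\gamma^{-k})=O(\epsilon_R^{-\theta}\ln(1/\epsilon_R))$. $\square$

**Corollary 1.** *Let $\gamma\ge3/4$ and $\Delta\le1/32$. Let $\epsilon^*$ be the infimum of the values in $(0,1]$ that a cascade attains, or 1 if there are none.*

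*(a) On $\mathcal I(\Delta,C)$, with depth $K\ge3$, $3n\le C<\infty$ and $0<\epsilon_R\le C^{-2}$,*
$$\epsilon^*=\Theta\Big(\min\Big\{1,\ \frac{1}{(1-\gamma)\Delta}\Big(\frac1K+C\epsilon_R\Big)\Big\}\Big),$$
*with constants depending only on $n$.*

*(b) On $\mathcal I(\Delta,\infty)$, with the infimum also taken over depths and with $\gamma,n,\Delta$ fixed, $\epsilon^*=\epsilon_R^{\theta+o(1)}$ as $\epsilon_R\to0$.*

*Proof.* Part (a) combines Th. 1, 3 and 4a. Part (b) combines Th. 2 and 4b. $\square$

## 5 Related Work

The loss criterion and the recovery of a reward by inverting the Bellman equation with a regressor are taken from CSI [12]. The closest later work is that of van der Laan, Kallus and Bibaut [15], which extends Geng et al. [5]. For a softmax expert and under coverage assumptions, it recovers a normalized action-dependent reward by classification and $K$ regressions, with an iteration error of order $\gamma^K$. Th. 3 shows that no such guarantee exists for state rewards and a deterministic expert. SCIRL [11] can return state rewards, but it is supplied with reward features, which our cascades are not.

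Existing lower bounds for IRL, such as [13, 17, 24], count samples. Zhao, Wang and Bai [24] ask whether IRL is harder than reinforcement learning in that statistical sense. Our separation concerns the number of successive regressions. We know of no earlier lower bound on this number for IRL, and of no earlier determination of the exponent $\theta$.

The rate $1/K$ is classical for linear equations and bilinear saddle points [18, 20], and the idea of revealing one link of a chain per round comes from that literature. Those results concern matrix-vector queries on general matrices. They do not directly yield Th. 3, where the matrix is stochastic, each stage may contain superpolynomially many regressions, and a non-trivial reward of any scale is accepted. The optimal rate also depends on the setting: with exact products and deterministic algorithms, simplex-based games need $\tilde\Theta(\epsilon^{-2/3})$ queries (see [14]).

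Our hard instances are block MDPs [3], and answering from a simpler law is the standard statistical-query argument [9]. Golowich, Moitra and Rohatgi [6] and Rohatgi and Foster [21] study which regression oracles suffice for exploration. Their distinction between regression on one state and on a pair of states is the counterpart of our restriction on inputs.

On the algorithmic side, we use the linear-programming view of apprenticeship learning [22] and the iteration of [1], analyzed with the quadratic form of He and Yuan [7]. The proof of Th. 2 borrows the recursive truncation of densities from Huang, Chen and Jiang [8] and the penalty on poorly covered states from Kidambi et al. [10].

## 6 Conclusion

For state rewards, and in the ranges of Cor. 1, the guarantee of CSI keeps its term in $C\epsilon_R$ and acquires a term in $1/K$. No black-box cascade improves either of them. The concentration assumption can be dropped, and the dependence on the regression error is then $\epsilon_R^\theta$ up to logarithms.

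These results concern reductions with worst-case regression errors. They are not sample-complexity bounds, and they do not apply to methods that inspect raw transitions, fit a full model or receive reward features. Our hard instances also have several optimal actions in most states. We leave open what depth is needed when the expert's action wins by a fixed gap everywhere.
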